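# Optimal Distributionally Robust Predictive Control with I.I.D. Disturbances in the Small-Risk Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies chance-constrained linear-quadratic control under i.i.d. zero-mean disturbances, of which only a covariance bound of size $s$ is known. We fix a linear system and convex constraints that contain a neighborhood of the origin, and let $s\to0$. Up to an error $O(s^{4/3})$, we determine which costs and violation probabilities of order $s$ can be guaranteed at all times by arbitrary causal controllers, including adaptive and randomized ones. The answer is a control problem with a single disturbance, whose cost and number of violations must be bounded by quadratic forms. The optimum is attained by a predictive controller that adds up nonlinear, possibly randomized responses to past disturbances. It is recursively feasible and has explicit closed-loop guarantees for every $s$. A finite-horizon version covers arbitrary initial states. A scalar example shows that affine feedback can miss the optimal violation probability by an arbitrarily large factor.

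## I. Introduction

Stochastic model predictive control (MPC) allows constraints to be violated with a small prescribed probability. When only the mean and a covariance bound of the disturbance are available, this probability must be guaranteed for every compatible distribution, which leads to distributionally robust MPC [1], [2]. Mark and Liu [1] pose this problem for unbounded i.i.d. disturbances and make it tractable in two steps. They restrict the input to a simplified affine disturbance feedback (SADF), whose gain matrix is Toeplitz [3]. They then tighten each constraint by a multiple of its standard deviation, using Cantelli's inequality [4].

Both steps are common, and both may be conservative. The first excludes nonlinear feedback, while the second uses only that the disturbances are uncorrelated. This leaves two questions open: what is the best guarantee that any controller can give, and which controller gives it?

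*Contribution:* We answer both questions in the limit of small violation probabilities. Cantelli's tightening for a violation probability $\varepsilon$ is of order $\sqrt{s/\varepsilon}$, so it stays comparable with the constraints precisely when $s$ and $\varepsilon$ have the same order. We therefore fix the system and let $s\to0$. For convex constraints with the origin in their interior, we prove the following.

1. The costs and violation probabilities of order $s$ that causal policies can guarantee at all times are given, up to $O(s^{4/3})$, by a problem with a single disturbance (Theorem IV.3). Access to $o(1/s)$ disturbance samples changes nothing to first order.
2. The optimum is attained by SADF with its gains replaced by nonlinear, possibly randomized maps. Thus the Toeplitz structure loses nothing to first order. The controller has closed-loop guarantees for every $s$. For every disturbance distribution of fixed shape, it also attains the unconstrained optimal cost to first order (Theorem IV.1).
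3. For one joint chance constraint and cost $O(s)$, the smallest violation probability has an explicit first-order formula. Its worst-case value does not improve if the controller is told the distribution (Corollary IV.4).
4. For an arbitrary initial state and a fixed horizon, the limiting optimal cost lies between the values of two arbitrarily close single-disturbance problems (Theorem IV.5).

We do not claim optimality at a fixed violation probability. The online problem is convex for constraints on the expected size of violations, but combinatorial for chance constraints.

Closed-loop guarantees are known for schemes with a fixed linear error feedback [5]–[7] and, under Gaussian noise, for online-optimized affine feedback [8]. Affine policies are optimal in several unconstrained distributionally robust problems [9], [10], and for affine rewards with decomposable action and ambiguity sets [11]. To our knowledge, the present problem has not been solved over all causal policies, even to first order. Classical small-noise expansions [12], [13] scale a fixed distribution, and so do not see the rare disturbances of order one that form the worst case here. Rare-event limits of static chance-constrained programs appear in [14].

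Several ingredients are borrowed. Sums of nonlinear disturbance responses are used in [15], [16], minimal violation time in [17], and contingency plans in [18]. The analysis uses the principle of one large jump [19], a stopping argument of Hoffmann-Jørgensen [20], and moment duality [21].

Section II states the problem and three lemmas. Section III constructs the controller, and Section IV proves its guarantees and optimality. Section V compares it with affine feedback.

## II. Preliminaries

### A. Notation

We write $\|x\|_P^2=x^\top Px$. Matrix inequalities refer to the semidefinite order. The vector of ones is $\mathbf 1$, and $1\{\cdot\}$ is an indicator. The symbols $\mathbb P$ and $\mathbb E$ include any randomization by the controller. Throughout, $\eta\in(0,1/2]$ and $\alpha=1-\eta$.

### B. Problem setting

Consider the system

$$x(k+1)=Ax(k)+Bu(k)+Ew(k).\tag{1}$$

As in [1], $(A,B)$ is stabilizable, $E$ has full column rank and the state is measured. Hence $w(k)\in\mathbb R^{n_w}$ is known at time $k+1$. The disturbances are i.i.d., with an unknown distribution in

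$$\mathcal P_s=\{\mu:\ \mathbb E_\mu w=0,\ \mathbb E_\mu ww^\top\le sI\}.\tag{2}$$

A general bound $s\Sigma>0$, such as the data-driven bound of [1], reduces to (2) on replacing $E$ by $E\Sigma^{1/2}$.

A *policy* chooses $u(k)$ as a Borel function of $w(0),\dots,w(k-1)$ and an independent random seed. Where stated, it may also use $N_s$ independent prior samples from $\mu$, which are then included in all expectations. Otherwise $N_s=0$.

Let $y=(x,u)$. The stage cost is $f_0(y)=|y|^2:=\|x\|_Q^2+\|u\|_R^2$, with $Q,R>0$. The constraint sets $\mathbb Y_1,\dots,\mathbb Y_m$ are closed and convex, with the origin in their interior. After scaling $Q$ and $R$ by a common factor, we may assume that each contains $\{|y|\le1\}$.

Violations are measured by

$$f_r(y)=\psi_r(g_r(y)),\qquad g_r(y)=\inf\{t>0:y\in t\mathbb Y_r\},$$

where $\psi_r$ is nondecreasing, vanishes on $[0,1]$ and satisfies $\psi_r(t)\le t^2$. The main case is the *chance constraint* $\psi_r(t)=1\{t>1\}$, for which $\mathbb Ef_r(y)=\mathbb P(y\notin\mathbb Y_r)$. The choice $\psi_r(t)=\max(t-1,0)$ measures the size of violations.

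For $r\ge1$ we have

$$f_r(y)\le|y|^2\,1\{|y|>1\},\tag{3}$$

$$f_r(y+e)\le f_r(y/\alpha)\quad\text{if }|e|\le\eta.\tag{4}$$

Indeed, $g_r(y)\le|y|$ and $g_r(y+e)\le g_r(y)+\eta\le\max(1,g_r(y)/\alpha)$.

A policy *guarantees* $\gamma=(\gamma_0,\dots,\gamma_m)$ if, starting from $x(0)=0$,

$$\mathbb E_\mu f_r(y(k))\le s\gamma_r\quad\text{for all }\mu\in\mathcal P_s,\ k\ge0,\ r=0,\dots,m.\tag{5}$$

Our aim is to find all such $\gamma$.

Let $P$ and $K$ be the Riccati solution and gain of the unconstrained linear-quadratic regulator (LQR). Put $W=R+B^\top PB$ and $\gamma_{\rm LQ}=\operatorname{tr}(E^\top PE)$, and choose $\chi\ge1$ with $P\le\chi Q$.

### C. Worst-case distributions

The first lemma shows that, to first order, a sum of independent terms violates a constraint only through a single term.

**Lemma II.1.** *Let $X_1,\dots,X_n$ be independent, and let $\sigma=(\sum_j\mathbb E|X_j|^2)^{1/2}+\sum_j|\mathbb EX_j|$ be finite. For $r\ge1$,*

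$$\mathbb Ef_r\Big(\sum_jX_j\Big)\le\sum_j\mathbb Ef_r(X_j/\alpha)+27\sigma^4/\eta^2.\tag{6}$$

*Proof.* Put $Y_t=X_1+\dots+X_t$ and $Y=Y_n$. Let $t^*$ be the first index with $|Y_t|>1/3$, if there is one. We claim that

$$f_r(Y)\le\sum_jf_r(X_j/\alpha)+(3+\eta^{-1})^2\sum_j|X_j|^2|Y-X_j|^2+9\sum_t1\{t^*=t\}|Y-Y_t|^2 .$$

By (3) we may assume $|Y|>1$. There are three cases.

- If $|X_j|>1/3$ and $|Y-X_j|\le\eta$ for some $j$, apply (4).
- If $|X_j|>1/3$ and $|Y-X_j|>\eta$ for some $j$, then $|Y|\le(3+\eta^{-1})|X_j||Y-X_j|$. Apply (3).
- If all $|X_j|\le1/3$, then $|Y_{t^*}|\le2/3$, so $|Y-Y_{t^*}|\ge|Y|/3$. Apply (3).

Every subsum of the $X_j$ has second moment at most $\sigma^2$. The submartingale $|Y_t-\mathbb EY_t|+\sum_j|\mathbb EX_j|$ dominates $|Y_t|$ and also has second moment at most $\sigma^2$. Doob's inequality therefore gives $\mathbb P(t^*\le n)\le9\sigma^2$. By independence, the last two terms of the claim have total mean at most $((3+\eta^{-1})^2+81)\sigma^4\le27\sigma^4/\eta^2$. ∎

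For $d>0$, let $\mathbb W_d=\{w:\|Ew\|_P>d\}$. Let $\mathcal N_d$ be the set of finitely supported nonnegative measures $\nu$ on $\mathbb W_d$ with $\int ww^\top d\nu\le I$. Each has mass at most $\gamma_{\rm LQ}/d^2$. We need the following form of moment duality.

**Lemma II.2.** *Let $F:\mathbb W_d\to[0,\infty]$ satisfy $\int F\,d\nu\le\bar F<\infty$ for all $\nu\in\mathcal N_d$. Then $F(w)\le w^\top Sw$ on $\mathbb W_d$ for some $S\ge0$ with $\operatorname{tr}S\le\bar F$.*

*Proof.* For $M\ge0$, let $h(M)$ be the supremum of $\int F\,d\nu$ over finitely supported $\nu\ge0$ on $\mathbb W_d$ with $\int ww^\top d\nu\le M$. The function $h$ is finite, nonnegative, concave and positively homogeneous. Let $S$ be a supergradient at $I$. Testing with $M=0$ and $M=2I$ gives $\operatorname{tr}S=h(I)\le\bar F$. Hence $0\le h(M)\le\operatorname{tr}(SM)$ for all $M\ge0$. Now take $M=ww^\top$. ∎

Given a policy, let $y^0$ be its trajectory when all disturbances and prior samples vanish. Let $y^{i,w}$ be its trajectory when $w(i)=w$ is the only one that does not vanish. Both depend on the seed, which may include a random initial state.

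**Lemma II.3.** *Let $T\ge1$, $\delta>0$ and $q=s\gamma_{\rm LQ}/(\delta d^2)$. Suppose that $(T+N_s)q<1$, and put*

$$\lambda=\frac{1+\delta}{1-(T+N_s)q}.$$

*For every $\nu\in\mathcal N_d$ there is $\mu_\nu\in\mathcal P_s$ such that, for all policies, all Borel $f\ge0$ and all $k\le T$,*

$$\mathbb Ef(y^0(k))+s\int\sum_{i<k}\mathbb Ef(y^{i,w}(k))\,d\nu(w)\le\lambda\,\mathbb E_{\mu_\nu}f(y(k)).\tag{7}$$

*Proof.* For each atom $w$ of $\nu$, place mass $s\nu(\{w\})/(1+\delta)$ at $w$, and $1/\delta$ times this mass at $-\delta w$. The total is at most $q$. Place the remaining mass at zero. The resulting distribution has mean zero and second moment $s\int ww^\top d\nu\le sI$.

Consider the prior samples and $w(0),\dots,w(k-1)$. They all vanish with probability at least $1/\lambda$. The event that $w(i)=w$ is the only nonzero one has probability at least $s\nu(\{w\})/\lambda$. These events are disjoint and independent of the seed, which proves (7). ∎

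## III. Distributionally Robust MPC

### A. Control parameterization

Take a sequence $c=(c_1,\dots,c_N)$ and set $c_j=0$ for $j>N$. Let $\xi_j(x,c)=(x_j,u_j)$ be the noise-free trajectory

$$x_1=x,\qquad u_j=Kx_j+c_j,\qquad x_{j+1}=Ax_j+Bu_j.$$

It is linear in $(x,c)$, and the Riccati equation gives

$$\sum_{j\ge1}|\xi_j(x,c)|^2=\|x\|_P^2+\|c\|_W^2,\qquad\|c\|_W^2:=\sum_j\|c_j\|_W^2.\tag{8}$$

The losses incurred in rejecting a single disturbance are

$$L_r(w,c)=\sum_{j\ge1}f_r(\xi_j(Ew,c)),\qquad r=0,\dots,m.$$

For a chance constraint, $L_r$ counts the steps at which the constraint is violated. If $\|Ew\|_P\le1$, then $c=0$ minimizes $L_0$ and gives $L_r=0$ for all $r\ge1$.

### B. Optimization problem

Given *budgets* $S_0,\dots,S_m\ge0$ and a disturbance $w$, consider

$$\min_c\ \mathbb EL_0(w,c)\quad\text{s.t.}\quad\mathbb EL_r(w,c)\le w^\top S_rw,\quad r=0,\dots,m.\tag{9}$$

The sequence $c$ may be randomized, and the expectation refers only to this randomization. A disturbance is thus allowed an expected number of violations that is quadratic in its size.

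**Definition III.1.** Budgets are *admissible* if, for some horizon $N$, problem (9) is feasible for every $w$. The set $\mathcal D$ consists of all $\gamma$ for which there are admissible budgets with $\operatorname{tr}S_r\le\gamma_r$. A *plan* is a Borel function $c(w,\omega)$ of the disturbance and a seed that is feasible for (9) at every $w$ and vanishes when $\|Ew\|_P\le1$.

The set $\mathcal D$ does not depend on $s$. The next lemma controls the horizon and settles measurability.

**Lemma III.2.** *If $S_0,\dots,S_m$ are admissible, then for every $N$ and $\eta$ there is a plan of horizon $N$ with budgets*

$$S_r'=\alpha^{-2}(S_r+\chi S_0/N)+(\eta/n_w)I.$$

*Proof.* Take a feasible $c$ at $w$. Draw $t$ uniformly from $\{1,\dots,N\}$ and set $c_j=0$ for $j\ge t$. By (3) and (8), each loss from step $t$ onward is at most $\|x_t\|_P^2\le\chi|\xi_t|^2$, where $\xi$ is the original response. The resulting sequence $c^w$ is therefore feasible for the budgets $\tilde S_r=S_r+\chi S_0/N$.

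Let $w\ne0$. All $w'$ in some neighborhood of $\alpha w$ satisfy

$$\|E(w'-\alpha w)\|_P\le\eta,\qquad\|Ew'\|_P\le\|Ew\|_P,\qquad w^\top\tilde S_rw\le w'^\top S_r'w'.$$

For such $w'$, (4) and (8) give $L_r(w',\alpha c^w)\le L_r(w,c^w)$ for all $r$. Countably many of these neighborhoods cover $\mathbb R^{n_w}\setminus\{0\}$. Assign to $w'$ the sequence $\alpha c^w$ of the first one that contains it, and replace this sequence by zero if $\|Ew'\|_P\le1$. ∎

### C. Control law

At time $k\ge1$, the controller measures $w(k-1)$ and evaluates a plan at $w(k-1)/\alpha$ with a fresh seed $\omega_{k-1}$. It scales the result by $\alpha$ and adds it to its shifted input sequence. This gives

$$u(k)=Kx(k)+\sum_{j=1}^{\min(k,N)}\alpha\,c_j\big(w(k-j)/\alpha,\ \omega_{k-j}\big).\tag{10}$$

Linear maps $c_j$ would give a prestabilized SADF. Recursive feasibility holds by construction, because a plan is feasible for every disturbance.

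**Remark III.3.** Every stabilizing linear design supplies admissible budgets. If its impulse response is $\Phi_j$ and $\mathbb Y_r=\{h_r^\top y\le1\}$, take $S_0=\sum_j\Phi_j^\top\operatorname{diag}(Q,R)\Phi_j$ and $S_r=\sum_j\Phi_j^\top h_rh_r^\top\Phi_j$. The truncation above adds $\chi S_0/N$ to each. Since $s\operatorname{tr}S_r$ is the worst-case variance of $h_r^\top y$, this recovers Cantelli's bound to first order.

**Remark III.4.** If all $\psi_r$ are convex, Jensen's inequality makes randomization unnecessary, and (9) is a convex program. Chance constraints lead to cardinality constraints, and mixtures of at most $m+2$ sequences suffice by Carathéodory's theorem. For $n_w=1$ the budgets are simply $S_r=\gamma_r$. In general, choosing them is an offline semi-infinite problem.

## IV. Theoretical properties

### A. Closed-loop guarantees

**Theorem IV.1.** *Let $c$ be a plan of horizon $N$ with $\operatorname{tr}S_r\le\gamma_r$, and put $b=2(\sqrt N+2\chi)\sqrt{s\gamma_{\rm LQ}}$. For every $s>0$, $\mu\in\mathcal P_s$ and $k\ge0$, system (1) under (10) with $x(0)=0$ satisfies*

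$$\mathbb Ef_r(y(k))\le\frac{s\gamma_r}{\alpha^2}+27(1+b)^4\frac{s^2\gamma_0^2}{\eta^2},\qquad r\ge1,\tag{11}$$

$$\mathbb E|y(k)|^2\le(1+b^2)s\gamma_0,\tag{12}$$

$$\mathbb E|y(k)|^2\le\mathbb E\|Ew\|_P^2+(1+b^2)\,\mathbb E\big[w^\top S_0w\ 1\{\|Ew\|_P>1/2\}\big].\tag{13}$$

*Proof.* Let $w\sim\mu$ and $\tilde c=\alpha c(w/\alpha,\omega)$. By linearity, $y(k)=\sum_{j=1}^kX_j$, where $X_j$ is the contribution of $w(k-j)$. The $X_j$ are independent, and $X_j$ has the distribution of $\xi_j(Ew,\tilde c)$. Put $\Delta=\mathbb E\|\tilde c\|_W^2$. Then (8) and (9) give

$$\sum_j\mathbb E|X_j|^2\le\mathbb E\|Ew\|_P^2+\Delta\le s\gamma_0,\qquad\sum_j\mathbb Ef_r(X_j/\alpha)\le s\gamma_r/\alpha^2.$$

Since the plan is nonlinear, the means $\mathbb EX_j=\xi_j(0,\mathbb E\tilde c)$ need not vanish. However, $\tilde c\ne0$ requires $\|Ew\|_P>1/2$, which has probability at most $4s\gamma_{\rm LQ}$. By (8) and the Cauchy–Schwarz inequality,

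$$\sum_{j\ge1}|\xi_j(0,\mathbb E\tilde c)|^2=\|\mathbb E\tilde c\|_W^2\le4s\gamma_{\rm LQ}\Delta=:H.$$

The first $N$ norms thus sum to at most $\sqrt{NH}$. For $j>N$, the remaining cost $\|x_j\|_P^2\le H$ contracts by the factor $1-1/\chi$ per step, so the other norms sum to at most $2\chi\sqrt H$. Hence $\sum_j|\mathbb EX_j|\le b\sqrt\Delta$.

Lemma II.1 with $\sigma\le(1+b)\sqrt{s\gamma_0}$ now gives (11). Independence gives $\mathbb E|y(k)|^2\le\mathbb E\|Ew\|_P^2+(1+b^2)\Delta$. This implies (12), and also (13), because $\Delta\le\mathbb E[w^\top S_0w\,1\{\|Ew\|_P>1/2\}]$. ∎

The first term in (13) is the optimal average cost without constraints, under the true distribution. Suppose that $w=\sqrt s\,\bar w$ for a fixed distribution of $\bar w$ in $\mathcal P_1$, and that $S_0$ and $b$ stay bounded. Then the second term is $o(s)$ by dominated convergence. For such disturbances, protection against all of $\mathcal P_s$ is free to first order.

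The proof uses that the disturbances are both independent and identically distributed. It gives no guarantee for merely uncorrelated disturbances.

### B. Optimality

For the converse we only need the running-average form of (5),

$$\frac1t\sum_{k=1}^t\mathbb E_\mu f_r(y(k))\le s\gamma_r,\qquad r=0,\dots,m.\tag{14}$$

The main step extracts a time-invariant response to a single disturbance from an arbitrary policy.

**Lemma IV.2.** *Let $T$ and $\lambda$ be as in Lemma II.3 with $d=1$, and put $\kappa=2\chi(1/T+s\gamma_{\rm LQ}/\eta^2)$. Every policy, with any initial state, determines random sequences $\hat c(w)$ of horizon $T$, for $w\in\mathbb W_1$, with the following property. If $\nu\in\mathcal N_1$ and (14) holds under $\mu_\nu$ for all $t\le T$, then*

$$\int\mathbb EL_r(\alpha w,\alpha\hat c(w))\,d\nu(w)\le\lambda(\gamma_r+\kappa\gamma_0),\qquad r=0,\dots,m.\tag{15}$$

*Proof.* Draw the seed of the policy. Independently, draw $(i,t)$ uniformly from the $n_T=T(T+1)/2$ pairs with $0\le i<t\le T$. Put $z=x^0(i+1)$. If $\|z\|_P>\eta$, set $\hat c(w)=0$. Otherwise set

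$$\hat c_j(w)=u^{i,w}(i+j)-Kx^{i,w}(i+j)\quad\text{for }1\le j<t-i,$$

and $\hat c_j(w)=0$ for larger $j$. This construction does not involve $\nu$.

Suppose first that $\|z\|_P\le\eta$. By causality, $x^{i,w}(i+1)=z+Ew$. Hence $\tilde y_j=\xi_j(z+Ew,\hat c)$ equals $y^{i,w}(i+j)$ for $j<t-i$, and afterwards follows the LQR from $x^{i,w}(t)$. Write $\xi_j:=\xi_j(Ew,\hat c)=\tilde y_j-e_j$, where $e_j=\xi_j(z,0)$. By (8), $\sum_j|e_j|^2\le\eta^2$.

For $r\ge1$, (4) gives $f_r(\alpha\xi_j)\le f_r(\tilde y_j)$. For $r=0$, (8) gives $\|\xi\|_{\ell_2}\ge\|Ew\|_P>1$, so that $\|\tilde y\|_{\ell_2}\ge\|\xi\|_{\ell_2}-\eta\ge\alpha\|\xi\|_{\ell_2}$. The LQR part of $\tilde y$ contributes at most $\|x^{i,w}(t)\|_P^2$ to each loss. Thus, for all $r$,

$$L_r(\alpha w,\alpha\hat c)\le\sum_{k=i+1}^tf_r(y^{i,w}(k))+\chi f_0(y^{i,w}(t)).\tag{16}$$

Take expectations and integrate against $\nu$. By (7) and (14), the first term on the right contributes

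$$\frac1{n_T}\sum_{t=1}^T\sum_{k=1}^t\int\sum_{i<k}\mathbb Ef_r(y^{i,w}(k))\,d\nu\le\frac1{n_T}\sum_{t=1}^T\lambda t\gamma_r=\lambda\gamma_r.$$

In the same way, the second contributes at most $\chi\lambda T\gamma_0/n_T\le2\chi\lambda\gamma_0/T$.

It remains to treat the event $\|z\|_P>\eta$. Each value of $i$ has probability at most $2/T$, so (7) and (14) give $\mathbb E\|z\|_P^2\le2\chi\lambda s\gamma_0$. The event therefore has probability at most $2\chi\lambda s\gamma_0/\eta^2$. On it, $L_r(\alpha w,0)\le\|Ew\|_P^2$, whose integral is at most $\gamma_{\rm LQ}$. The three contributions add up to (15). ∎

**Theorem IV.3.** *For every $\bar\gamma>0$ there is a constant $C$, depending only on $\bar\gamma$, $\chi$ and $\gamma_{\rm LQ}$, such that the following holds for $\gamma\in[0,\bar\gamma]^{m+1}$ and $0<s\le1/C$.*

*(i) If $\gamma\in\mathcal D$, then a controller (10) with $N=\lceil s^{-1/3}\rceil$ and $\eta=s^{1/3}$ guarantees $\gamma+Cs^{1/3}\mathbf 1$.*

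*(ii) If some policy satisfies (14) for all $t\ge1$ and $\mu\in\mathcal P_s$, then $\gamma+Cs^{1/3}\mathbf 1\in\mathcal D$. If the policy uses $N_s\le1/(Cs)$ prior samples, the same holds with $s^{1/3}$ replaced by $s^{1/3}+\sqrt{N_ss}$.*

*(iii) Let $n_w=1$. Suppose that for each $\mu\in\mathcal P_s$ some policy, which may depend on $\mu$, satisfies (14) in the limit superior as $t\to\infty$. Then $\gamma+Cs^{1/3}\mathbf 1\in\mathcal D$.*

*Proof.* (i) Lemma III.2 gives a plan whose budgets have traces at most $\gamma_r+O(s^{1/3})$. Since $b=O(s^{1/3})$ and $s^2/\eta^2=s^{4/3}$, the claim follows from (11) and (12).

(ii) Choose $T=\lceil s^{-1/3}\rceil$, $\eta=s^{1/3}$ and $\delta=s^{1/3}+\sqrt{N_ss}$. Then $(T+N_s)q\le2\gamma_{\rm LQ}\delta$, which is below $1/2$ for large $C$. Hence $\lambda=1+O(\delta)$ and $\kappa=O(s^{1/3})$.

The same sequences $\hat c(w)$ satisfy (15) for all $\nu\in\mathcal N_1$. Lemma II.2 therefore gives matrices $S_r'\ge0$ with $\operatorname{tr}S_r'\le\gamma_r+O(\delta)$ and

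$$\mathbb EL_r(\alpha w,\alpha\hat c(w))\le w^\top S_r'w\quad\text{on }\mathbb W_1.\tag{17}$$

By (8), this implies $\alpha^2\|Ew\|_P^2\le w^\top S_0'w$ on $\mathbb W_1$, and hence everywhere by homogeneity. So (17) also holds outside $\mathbb W_1$, with $\hat c=0$. The budgets $S_r'/\alpha^2$ are thus admissible, and their traces are at most $\gamma_r+O(\delta)$.

(iii) Keep these parameters, with $N_s=0$. Fix $\nu\in\mathcal N_1$ and take the policy for $\mu_\nu$. Restart the clock at a time drawn uniformly from $\{0,\dots,n-1\}$, and regard the earlier history as part of the seed. For $1\le k\le T$, the restarted system has expected losses at most

$$\frac1n\sum_{l=1}^{n+T}\mathbb E_{\mu_\nu}f_r(y(l))\le s(\gamma_r+s)$$

when $n$ is large. Lemma IV.2 then gives (15) with $\gamma+s\mathbf 1$ in place of $\gamma$, for sequences that may depend on $\nu$. This step is valid for every $n_w$.

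For $n_w=1$, let $\nu$ be the single atom of mass $w^{-2}$ at $w\in\mathbb W_1$. This yields (17) at each $w$, with $S_r'=\gamma_r+O(s^{1/3})$. Conclude as in (ii). ∎

Now let $m=1$ and consider a chance constraint. Let $\tau(w)$ be the minimum of $L_1(w,c)$ over all finite sequences $c$. This is the least number of violations with which the noise-free system can recover from the state $Ew$. Define

$$\Gamma=\min\{\operatorname{tr}S:\ S\ge0,\ \tau(w)\le w^\top Sw\ \text{ for all }w\}.\tag{18}$$

By (3) and (8), $\Gamma\le\gamma_{\rm LQ}$.

**Corollary IV.4.** *For every $\varepsilon>0$, a deterministic controller (10) started at $x(0)=0$ has cost $O(s)$ and violation probability at most $(\Gamma+\varepsilon)s+O(s^2)$, uniformly in $k$ and $\mu\in\mathcal P_s$.*

*Conversely, fix $\gamma_0$. Suppose that for each $\mu\in\mathcal P_s$ some policy, which may depend on $\mu$, has long-run average cost at most $s\gamma_0$ and long-run average violation probability at most $s\gamma_1$. Then $\gamma_1\ge\Gamma-O(s^{1/3})$.*

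*Proof.* Let $S$ attain (18), and let $c^w$ attain $\tau(w)$. The LQR is exponentially stable, so $L_1(w,0)$ grows at most logarithmically in $\|w\|$. Choose $D$ such that $L_1(w,0)\le\eta\|w\|^2/n_w$ whenever $\|Ew\|_P>D$. Use $c=0$ there, and also when $\|Ew\|_P\le1$.

On the compact set $\{1\le\|Ew\|_P\le D\}$, the covering argument of Lemma III.2 needs only finitely many $c^w$. They have a common horizon and satisfy some budget $S_0$. We obtain a deterministic plan with $\operatorname{tr}S_1=\Gamma/\alpha^2+\eta$. Apply Theorem IV.1 with a small fixed $\eta$.

For the converse, the restart argument in Theorem IV.3(iii) gives

$$\int\tau(\alpha w)\,d\nu\le\lambda\big(\gamma_1+s+\kappa(\gamma_0+s)\big)\quad\text{for all }\nu\in\mathcal N_1.$$

Since $\tau(\alpha w)=0$ outside $\mathbb W_1$, Lemma II.2 shows that the right-hand side is at least $\alpha^2\Gamma$. ∎

### C. Arbitrary initial states

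We return to the finite-horizon problem of [1]. Fix $x(0)$, a horizon $N$, a terminal weight $P_f\ge0$ and numbers $\gamma_1,\dots,\gamma_m>0$. Let $J_s$ be the infimum over all policies of

$$\sup_{\mu\in\mathcal P_s}\mathbb E_\mu\Big[\sum_{k<N}|y(k)|^2+\|x(N)\|_{P_f}^2\Big],$$

subject to $\mathbb P(y(k)\notin\mathbb Y_r)\le s\gamma_r$ for all $\mu\in\mathcal P_s$, $k<N$ and $r\ge1$.

The limiting problem chooses a noise-free trajectory $y^0$ and, for each single disturbance $w(i)=w$, a trajectory $y^{i,w}$ that agrees with $y^0$ up to time $i$. These are Borel functions of $w$ and a seed, with $\mathbb E|y^{i,w}(k)|^2=O(1+\|w\|^2)$. For $\theta>0$, let $J(\theta)$ be the infimum of the expected cost of $y^0$ subject to

$$y^0(k)\in\theta\mathbb Y_r\ \text{a.s.},\qquad\sum_{i<k}\mathbb P\big(y^{i,w}(k)\notin\theta\mathbb Y_r\big)\le w^\top S_{k,r}w\ \ \forall w,\qquad\operatorname{tr}S_{k,r}\le\theta\gamma_r,\tag{19}$$

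for all $k<N$ and $r\ge1$. The matrices $S_{k,r}\ge0$ are decision variables. Infeasible problems have value $+\infty$. The function $J$ is nonincreasing, so it has at most countably many discontinuities.

**Theorem IV.5.** *For $0<\theta<1<\theta'$,*

$$J(\theta')\le\liminf_{s\to0}J_s\le\limsup_{s\to0}J_s\le J(\theta).$$

*In particular, $J_s\to J(1)$ if $J$ is continuous at $1$.*

*Proof.* For the upper bound, take a feasible point of (19) with finite cost. Write its inputs as $Kx+c^0$ and $Kx+c^{i,w}$, and put $d=(1-\theta)/N$. Apply $u=Kx+c^0$ until the first disturbance $w(i)\in\mathbb W_d$ is observed, and $u=Kx+c^{i,w(i)}$ afterwards.

Two or more disturbances lie in $\mathbb W_d$ with probability $O(s^2)$. Otherwise, by (8), the remaining disturbances move the trajectory by at most $Nd=1-\theta$ from the planned one. A violation then requires the planned trajectory to leave $\theta\mathbb Y_r$. By (19), the violation probability is at most $\theta s\gamma_r+O(s^2)$, which is below $s\gamma_r$ for small $s$.

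The growth condition shows that the applied sequence $c$ differs from $c^0$ by $O(\sqrt s)$ in $L^2$, uniformly in $\mu$. The same then holds for the trajectories. Hence the worst-case cost converges to the expected cost of $y^0$.

For the lower bound, take a feasible policy with finite worst-case cost $\bar J$. Let $G$ be the event that its trajectory $y^0$ satisfies all constraints. The point mass at zero belongs to $\mathcal P_s$, so $\mathbb P(G)\ge1-sN\sum_r\gamma_r$. Condition the seed on $G$. The expected cost of $y^0$ is then at most $\bar J/\mathbb P(G)$.

Put $d=\theta'-1$. For $w\notin\mathbb W_d$, use $c^{i,w}=c^0$, which keeps the trajectory in every $\theta'\mathbb Y_r$. For $w\in\mathbb W_d$, keep the trajectories $y^{i,w}$ of the policy. Lemmas II.3 and II.2, with $T=N$ and $\delta=d/2$, give matrices $S_{k,r}$ of trace at most $\lambda\gamma_r/\mathbb P(G)$. This is below $\theta'\gamma_r$ for small $s$. The same lemmas applied to $f_0$ give the growth condition. Hence $J(\theta')\le\bar J/\mathbb P(G)$, and the claim follows. ∎

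## V. Example

Consider the unstable scalar system

$$x(k+1)=ax(k)+u(k)+w(k),\qquad a>1,$$

with $Q=R=1$ and a chance constraint on $|u|\le1$. Every recovery from the state $w$ satisfies

$$w=-\sum_{j\ge1}a^{-j}u_j,\qquad u_j\to0.\tag{20}$$

Recovery without violation is therefore possible exactly when $|w|<1/(a-1)$. For larger $|w|$, one deadbeat step suffices. Thus $\tau(w)=1\{|w|\ge1/(a-1)\}$, and (18) gives

$$\Gamma=(a-1)^2.$$

By (20) and the Cauchy–Schwarz inequality, every stabilizing linear gain has worst-case input variance at least $(a^2-1)s$. A terminal condition based on Cantelli's inequality, as in [1], therefore requires a violation probability of at least $(a^2-1)s$ to first order. An exact evaluation of the chance constraint does not close this gap, even for time-varying affine feedback.

**Proposition V.1.** *Suppose that deterministic affine policies, which may vary with time and with $s$, guarantee a fixed $(\gamma_0,\gamma_1)$ along a sequence $s\to0$. Then $\gamma_1\ge(\ln a)/\pi$.*

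*Proof.* Write $y(k)=\bar y_k+\sum_{i<k}(X_{k,i},M_{k,i})w(i)$. The cost bound gives $|\bar y_k|^2\le s\gamma_0$ and $\sum_i(X_{k,i}^2+M_{k,i}^2)\le\gamma_0$. Pass to a subsequence along which all coefficients converge.

Fix $w\ne0$ and apply (7) with $d<\|Ew\|_P$ and a single atom of mass $w^{-2}$ at $w$. Letting $s\to0$ and then $\delta\to0$ shows that the limiting coefficients satisfy

$$\#\{i:|M_{k,i}w|>1\}\le\gamma_1w^2.$$

For each $k$, the $j$-th largest $|M_{k,i}|$ is thus at most $\sqrt{\gamma_1/j}$. By rearrangement and comparison with an integral,

$$\sum_{i<k}a^{-(k-i)}|M_{k,i}|\le\sqrt{\gamma_1}\sum_{j\ge1}\frac{a^{-j}}{\sqrt j}\le\sqrt{\frac{\pi\gamma_1}{\ln a}}.$$

The dynamics give $a^{-(T-i)}X_{T+1,i}=1+\sum_{k=i+1}^Ta^{-(k-i)}M_{k,i}$. Summing over $0\le i<T$ yields

$$T\le\frac{\sqrt{\gamma_0}}{a-1}+T\sqrt{\frac{\pi\gamma_1}{\ln a}}.$$

Let $T\to\infty$. ∎

Table I lists the resulting ratios. Both are unbounded as $a\to1$, which corresponds to fast sampling of an unstable plant. The limit $s\to0$ is taken for each fixed $a$.

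**Table I.** Lower bounds on the first-order violation probability, relative to the optimum $\Gamma s$.

| Design | $a=1.1$ | $a=1.01$ | $a=1.001$ |
|---|---|---|---|
| Affine feedback, exact evaluation | 3 | 31 | 318 |
| Linear feedback, Cantelli tightening | 21 | 201 | 2001 |

## VI. Conclusion

For a fixed linear system with i.i.d. disturbances and a small covariance bound, we have determined to first order the trade-off between cost and constraint violation that causal policies can guarantee at all times near the origin. It is governed by recovery from a single disturbance under quadratic budgets. A nonlinear version of simplified disturbance feedback attains it, while affine feedback can be worse by an arbitrary factor. Optimality at a fixed violation probability, transient optimality on an infinite horizon, and efficient computation of the budgets in high dimension are not settled here.
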